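\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Parity Constraints and the Integrality Gap of Graphic $T$-Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The standard linear relaxations of the $s$-$t$-path traveling salesman problem and of the $T$-tour problem in unweighted graphs have integrality gap $3/2$.
  Binarizing the edge variables and adding parity constraints does not change this.
  We prove that it does once the connectivity constraints are stated in the binarized variables as well.
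  The resulting linear program can be solved in polynomial time.
  On unweighted graphs with $n$ nodes its gap is at most $7/5$ for $s$-$t$-paths, at most $7/5+o(1)$ whenever $|T|=o(n)$, and at most $94/63<3/2$ for every $T$.
  All three bounds come with deterministic polynomial-time rounding algorithms.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, and let $T\subseteq V$ be an even set of \emph{terminals}.
A \emph{$T$-join} is a set or multiset of edges whose odd-degree nodes are exactly the terminals, and a \emph{$T$-tour} is a $T$-join that connects all nodes.
We denote the minimum number of edges of a $T$-tour by $\OPT(G,T)$.
The case $T=\emptyset$ is the graphic traveling salesman problem (TSP), and $|T|=2$ is its path version.

The standard relaxation minimizes $z(E)$ over all $z\ge0$ with $z(\delta(\mathcal W))\ge|\mathcal W|-1$ for every partition $\mathcal W$ of $V$ and
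\begin{gather}
  \label{Cut}
  z(\delta(S))\ge 2 \qquad\text{for all } \emptyset\ne S\subsetneq V \text{ with } |S\cap T| \text{ even}.
\end{gather}
Here $\delta(\mathcal W)$ is the set of edges between different classes.
Seb\H{o} and Vygen~\cite{SV} proved that its integrality gap is $3/2$. This value is approached already for $|T|=2$.

The standard relaxation does not express the parities of the degrees.
Ermel and Walter~\cite{EW} therefore applied \emph{binarization}, that is, they substituted $z_e=x^{(1)}_e+x^{(2)}_e$ with
\begin{gather}
  \label{Order}
  1\ge x^{(1)}_e\ge x^{(2)}_e\ge0 \qquad\text{for all } e\in E .
\end{gather}
Then $f_e:=x^{(1)}_e-x^{(2)}_e$ indicates whether $e$ is used exactly once.
Their descriptions of the ordered even and odd parity polytopes yield the inequalities
\begin{gather}
  \label{Parity}
  \sum_{e\in\delta(S)\setminus D}f_e+\sum_{e\in D}(1-f_e)\ge1
  \qquad\text{for all } S\subseteq V,\ D\subseteq\delta(S) \text{ with } |D|+|S\cap T| \text{ odd}.
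\end{gather}
In their experiments for $T=\emptyset$ these inequalities never raised the lower bound.
They traced this to the fact that no other constraint distinguishes $x^{(1)}$ from $x^{(2)}$.

We show that parity constraints improve even the worst-case bound once this is remedied.
We add
\begin{alignat}{2}
  \label{Tree}
  x^{(1)}(\delta(\mathcal W))&\ge|\mathcal W|-1 &&\qquad\text{for all partitions } \mathcal W \text{ of } V,\\
  \label{Node}
  \tfrac12\sum_{v\in W}f(\delta(v))+\sum_{e:\,e\cap W\ne\emptyset}x^{(2)}_e&\ge|W| &&\qquad\text{for all } W\subsetneq V \text{ with } W\cap T=\emptyset .
\end{alignat}
The $T$-tour problem splits into independent instances $(B,T_B)$ for the blocks $B$ of $G$ (Proposition~4 in~\cite{SV}), and we set up the model block by block.
Thus, if $G$ is a single block, $\LP(G,T)$ is the minimum of $z(E)$ subject to \eqref{Cut}--\eqref{Node}. In general it is the sum of these minima over all blocks.
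Our results are the following.

\begin{theorem}
  \label{Few}
  If $|T|\le2$, then a $T$-tour with at most $\frac75\LP(G,T)$ edges can be found in polynomial time.
  If $|T|\ge4$, then the same holds with the bound
  \[
    \frac75\Big(\LP(G,T)+|T|\log_2\big(1+\tfrac{n}{|T|}\big)\Big).
  \]
\end{theorem}

\begin{theorem}
  \label{All}
  For every even set $T$, a $T$-tour with at most $\frac{94}{63}\LP(G,T)$ edges can be found in polynomial time.
\end{theorem}

Since $\LP(G,T)\ge n-1$, Theorem~\ref{Few} gives the ratio $7/5+o(1)$ for $|T|=o(n)$.

\paragraph{Related work.}
Traub and Vygen~\cite{TV} were the first to obtain an approximation ratio below $3/2$ for graphic $s$-$t$-paths, namely $1.497$.
Traub, Vygen and Zenklusen~\cite{TVZ} then reduced the case of bounded $|T|$ to the TSP with an arbitrarily small loss.
Both results use dynamic programming and compare with the optimum tour rather than with a relaxation.
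For bounded $|T|$, the new content of Theorem~\ref{Few} is therefore the bound on the gap of an explicit linear program.
For unbounded $|T|$, the best published approximation ratio known to us is the $3/2$ of~\cite{SV}.
For $T=\emptyset$ we simply use~\cite{SV}. Stronger results are known there, such as the gap bound $89/64$ of~\cite{GST}.

Inequalities~\eqref{Tree} were proposed, together with parity constraints at single nodes, by Carr and Simonetti~\cite{CS}.
From~\cite{SV} we take ear induction and the earmuff theorem, and from M\"omke and Svensson~\cite{MS} the pairing of tree edges with back edges of a depth-first search.
The idea of using short ears either for connectivity or for changing parities is due to Traub and Vygen~\cite{TV}.
Wigal and Yoo~\cite{WY} recently balanced a join-based tour against a combinatorial one for the TSP in subcubic graphs, and our two proofs have the same overall shape.

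\paragraph{Outline.}
In Section~\ref{SecRelaxation} we extract a random $T$-join from the relaxation, and in Section~\ref{SecCycles} we collect facts about tours in cycles.
Theorem~\ref{Few} is proved in Section~\ref{SecFew} and Theorem~\ref{All} in Section~\ref{SecAll}.
In Section~\ref{SecStrength} we show that parity and connectivity constraints are needed together.

\section{Joins from the Relaxation}
\label{SecRelaxation}

A shortest $T$-tour uses no edge more than twice, and it clearly satisfies \eqref{Cut}--\eqref{Tree}.
For \eqref{Node}, let $W_0$ consist of the nodes of $W$ that meet no edge used exactly once.
Every other node of $W$ meets at least two such edges.
By connectivity, at least $|W_0|$ used edges meet $W_0$, and these are all used twice.
Hence $\LP(G,T)\le\OPT(G,T)$.

All constraints can be separated in polynomial time.
See~\cite{GLS,Schrijver} for \eqref{Cut}, \eqref{Parity} and \eqref{Tree}. For \eqref{Node}, the left-hand side minus $|W|$ is submodular in $W$.

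If a block is a single edge or a triangle, then the relaxation is exact.
Unless stated otherwise, we thus assume that $G$ is $2$-connected and $n\ge4$.
We fix an optimum solution and write $\sigma:=z(E)-(n-1)$.
By \eqref{Tree} there is a point $y\le x^{(1)}$ in the spanning tree polytope~\cite{Schrijver}. It satisfies
\begin{gather}
  \label{Slack}
  z_e-y_e\ge x^{(2)}_e\ge0 \quad\text{for all } e\in E, \qquad \sum_{e\in E}(z_e-y_e)=\sigma .
\end{gather}

\begin{lemma}
  \label{Sample}
  In polynomial time one can compute a probability distribution on $T$-joins $F\subseteq E$ such that $\Pr[e\in F]=f_e$ for every $e\in E$, and the expected number of isolated nodes of $(V,F)$ is at most $x^{(2)}(E)$.
\end{lemma}

\begin{proof}
  Choose integers $b_v\ge n+2$ that are odd exactly for $v\in T$.
  Give each edge capacity $1$.
  Attach a loop of capacity $b_v$ to each terminal $v$, and two loops of capacities $1$ and $b_v/2-1$ to every other node $v$.
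  Extend $f$ by putting $\max\{0,1-f(\delta(v))/2\}$ on the unit loop at $v$, and by filling the remaining loops so that each node $v$ has degree $b_v$.

  The polytope of capacitated perfect $b$-matchings is described by the bounds, the degree equations and the blossom inequalities (Edmonds and Johnson~\cite{EJ}).
  Since no cut contains a loop, the blossom inequalities are exactly \eqref{Parity}.
  Hence the extended vector is a convex combination of integral points, and such a combination can be computed~\cite{GLS}.
  Their restrictions to $E$ are $T$-joins.
  A node can be isolated only if it is not a terminal and its unit loop is used.
  Now apply \eqref{Node} to $W=\{v\notin T\mid f(\delta(v))<2\}$.
  If $W=V$, sum \eqref{Cut} over all single nodes instead, which gives only $2x^{(2)}(E)$. This can happen only for $T=\emptyset$.
\end{proof}

As the last step shows, the bound $x^{(2)}(E)$ in Lemma~\ref{Sample} is established for $T\neq\emptyset$ only, and we use it only in that case.

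\section{Tours in Cycles}
\label{SecCycles}

The \emph{excess} of a tour in a graph $H$ is its number of edges minus $|V(H)|-1$.
If $H$ is a connected subgraph of $G$, then a tour of $G/H$ with the induced parities extends to a $T$-tour of $G$ by adding a $Q$-tour of $H$ for a suitable even set $Q$. The two excesses add up.

Part~(a) of the next lemma is from~\cite{SV}, and part~(b) is a variant of Lemma~4 in~\cite{TV}.

\begin{lemma}
  \label{Cycle}
  Let $C$ be a cycle of length $\ell\ge2$ and let $Q\subseteq V(C)$ be even.
  \begin{enumerate}
  \item[(a)] There is a $Q$-tour of excess $1$ if $Q=\emptyset$, and one of excess at most $\lfloor\ell/2\rfloor-1$ otherwise.
  \item[(b)] Let $\ell\ge6$ be even and let $u\ne v$ be nodes of $C$.
    Then there is a multiset of at most $(\ell-1)+(\ell/2-2)$ edges of $C$ that is either a $Q$-tour, or a $(Q\Delta\{u,v\})$-join connecting every node to $u$ or to $v$.
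  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) For $Q=\emptyset$ take $C$.
  Otherwise $E(C)$ splits into two nonempty $Q$-joins.
  Take the larger one once and the smaller one twice, and delete both copies of one doubled edge.

  (b) Let $Q':=Q\Delta\{u,v\}$, and color the two complementary $Q'$-joins of $C$ red and blue.
  If both $u$-$v$-paths of $C$ are monochromatic, then $Q=\emptyset$ or $Q'=\emptyset$, and we take $C$.
  Otherwise take the blue edges once and the red edges twice, and delete one doubled edge from each $u$-$v$-path that has one.
  Do the same with the colors exchanged.
  Together, the two multisets have at most $3\ell-6$ edges, so the smaller one is as required.
\end{proof}

We write $\nu(H)$ for the cyclomatic number of a graph $H$.

\begin{corollary}
  \label{Bridgeless}
  Let $H$ be a simple $2$-edge-connected graph with $k\ge3$ nodes, and let $Q\subseteq V(H)$ be even.
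  Then $H$ has a $Q$-tour of excess at most $\frac12(k-\nu(H))-1+\nu(H)$.
  If $H$ consists of two cycles sharing one node, then the last summand can be replaced by $\frac32$.
\end{corollary}

\begin{proof}
  Contract the $\nu(H)$ ears of an ear decomposition one by one.
  By Lemma~\ref{Cycle}(a), an ear with $i\ge0$ inner nodes contributes at most $i/2$, plus $\frac12$ if $i=1$.
  The first ear has $i\ge2$, so the total is at most $\frac12(k-1)+\frac12(\nu(H)-1)$.
  In the special case both ears have $i\ge2$, and the total is at most $\frac12(k-1)$.
\end{proof}

\section{Few Terminals}
\label{SecFew}

In this section $T\ne\emptyset$.
From a $T$-join $F\subseteq E$ we build two tours. The first is short if $F$ has few cycles, and the second is short if $F$ has many.

Let $\nu$ be the cyclomatic number of $(V,F)$, let $\iota$ be its number of isolated nodes, and let $\tau$ be its number of components that meet $T$.
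Joining the $n-|F|+\nu$ components by doubled edges gives a $T$-tour of excess
\begin{gather}
  \label{First}
  (n-1-|F|)+2\nu .
\end{gather}

A \emph{free cycle} is a component of $(V,F)$ that is a cycle.
A free cycle is \emph{bad} if it is a triangle with a node of degree $2$ in $G$, or a square with two opposite nodes of degree $2$ in $G$.
Let $\beta$ be the number of bad cycles.
Let $\omega:=0$ if $|T|=2$, and $\omega:=|T|\log_2(1+n/|T|)$ otherwise.

\begin{lemma}
  \label{Second}
  Given $F$, one can find in polynomial time a $T$-tour of excess at most
  \[
    \tfrac12(n-1-\nu)+\tfrac12(\iota+\beta+\omega)+\tfrac32(|F|-n+\iota+\tau).
  \]
\end{lemma}

\begin{proof}
  We call the $2$-edge-connected components of $(V,F)$, including single nodes, \emph{clusters}.
  The edges of $G$ between different clusters are \emph{links}.
  A cluster is \emph{irregular} if it is neither a single node nor a free cycle.

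  \step{Step 1: A search tree.}
  The bridges of $F$ form a forest on the clusters of the components that meet $T$.
  Each leaf or isolated cluster of this forest contains a terminal.
  Hence these clusters can be partitioned into at most $|T|$ paths of the forest.
  If $|T|=2$, the forest is a single path, and we use it.

  We run a depth-first search on the graph of clusters and links.
  The root is a cluster that contains a terminal; for $|T|=2$ it is an end of the path.
  We obey two rules.
  \begin{enumerate}
  \item[(i)] On entering an unvisited piece of one of the paths, walk along its longer side to the end of the piece.
  \item[(ii)] On entering a free cycle at a node $u$, consider the two neighbors of $u$ on the cycle.
    If one of them has a link to an unvisited cluster, continue along such a link.
    If there is a choice, prefer a neighbor that has no link to a visited cluster.
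  \end{enumerate}
  By~(i), a path with $m$ clusters is covered by at most $\log_2(1+m)$ walks, each containing at most one leaf of the search tree.
  By concavity, there are at most $|T|\log_2(1+n/|T|)$ walks.
  For $|T|=2$ there is one walk, and it ends in a cluster with a terminal.
  So at most $\iota+\omega$ leaves are single nonterminal nodes.

  Every link joins a cluster to a proper ancestor.
  It is a \emph{down link} of the descendant and an \emph{up link} of the ancestor.
  Let $p_K$ be the link from a cluster $K$ to its parent.
  If $K$ has further down links, we choose one of them, $b_K$, leading to an ancestor $A$ as close to the root as possible.
  Among these we prefer a link that avoids the node at which the tree path from $A$ to $K$ leaves $A$.

  A cluster is \emph{open} if some link joins one of its proper descendants to one of its proper ancestors. Otherwise it is \emph{closed}.
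  The root is closed.
  Since $G$ is $2$-connected, the other closed clusters have the following properties.
  Each has at least two down links. If it is a single node, it is a leaf. If it is a free cycle, its down links meet at least two of its nodes.

  \step{Step 2: Costs and budgets.}
  We will select a set of links such that the number of selected links at each cluster $K$ has the parity of $|K\cap T|$.
  The \emph{pattern} of $K$ is the set of its nodes whose degree then has the wrong parity.
  To $K$ we assign its selected down links, or two copies of $p_K$ if there are none, and a join in $G[K]$ for its pattern.
  These edges must connect each node of $K$ to a proper ancestor.
  Their number minus $|K|$ is the \emph{cost} of $K$.
  To the root we assign a tour for its pattern, and its cost is the excess of that tour.

  All assigned edges together form a $T$-tour whose excess is the total cost.
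  If $a$ down links of a nonroot cluster are selected, we can achieve the cost
  \begin{gather}
    \label{Cost}
    |a-1|+(\text{excess of a tour in } G[K] \text{ for the pattern}).
  \end{gather}
  We use this bound unless stated otherwise.

  The \emph{budget} of $K$ is $\frac12(|K|-\nu(K))$ plus a surcharge, and it is reduced by $\frac12$ for the root. Here $\nu(K)$ refers to the edges of $F$ in $K$.
  The surcharge is
  \begin{itemize}
  \item $\frac12$ for a bad cycle, and for a leaf that is a single nonterminal node;
  \item $\frac32$ for a component of $F$ that consists of two cycles sharing one node;
  \item $\nu(K)$ for every other irregular cluster, and $0$ in all remaining cases.
  \end{itemize}
  An irregular cluster whose component avoids $T$ is a whole Eulerian component, so its surcharge is at most $\frac32(\nu(K)-1)$.
  Moreover, $\nu$ minus the number of Eulerian components with at least one edge equals $|F|-n+\iota+\tau$.
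  Hence the total budget is at most the bound in the lemma.
  It remains to prove the following claim for the root.

  \step{Claim.}
  \emph{Let $K$ be a closed cluster.
  One can fix the selected down links of all proper descendants of $K$, and two sets of down links of $K$, called its \emph{states}, with the following properties.
  Both states have the right parity, and their symmetric difference is $\{p_K,b_K\}$.
  The cost of the proper descendants plus the average cost of $K$ over its states is at most the total budget of $K$ and its descendants.
  For the root there is just one state, the empty set.}

  \step{Step 3: The descendants.}
  We use induction from the leaves toward the root.
  Let $\mathcal S$ be the set of proper descendants $L$ of $K$ such that all clusters strictly between $L$ and $K$ are open.
  We apply the claim to the closed clusters in $\mathcal S$.
  For each of them, a random bit chooses one of its two states.
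  For each open $L\in\mathcal S$, a random bit decides whether $b_L$ is selected, provided $b_L$ exists.
  All bits are uniform and independent.
  Certain open triangles, specified below, have one further down link that is always selected.
  The parent links of the open clusters are then determined by parity.

  Flipping the bit of $L$ flips exactly $b_L$ and the tree links between its ends.
  This has two consequences.

  First, let $M\in\mathcal S$ be open.
  Then some $b_L$ passes over $M$.
  The clusters between $L$ and $M$ are open as well, so $L\in\mathcal S$.
  The bit of $L$ flips $p_M$ but not $b_M$.
  So, unless $M$ has a further selected link, the first term in \eqref{Cost} has expectation $\frac12$.
  It never exceeds $1$.

  Second, let $M$ be a free cycle that is either $K$ or an open member of $\mathcal S$.
  \begin{enumerate}
  \item[$(*)$] If rule~(ii) made the search leave $M$ at the node $w$, then the parity of the number of selected up links at $w$ is flipped by some bit, and this bit flips no down link of $M$ at $w$.
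  \end{enumerate}
  Indeed, $w$ is not a cut node. So some cluster $L$ in the subtree entered from $w$ has a link that leaves this subtree and avoids $w$.
  By the choice of $b_L$, this link either passes over $M$ or ends in $M\setminus\{w\}$.
  As before $L\in\mathcal S$, and its bit has the stated property.

  We now check that the expected cost of each open $M\in\mathcal S$ is within its budget.
  This is clear for single nodes.
  It follows from Corollary~\ref{Bridgeless} for irregular clusters, and from Lemma~\ref{Cycle}(a) for free cycles of length at least $4$.

  Let $M$ be a free triangle entered at $u$. Its budget is at least $1$.
  The second term in \eqref{Cost} is $1$ for the empty pattern and $0$ otherwise.
  It therefore suffices that some bit changes the pattern.
  If a node other than $u$ has an up link, this follows from $(*)$.
  Otherwise, by $2$-connectivity, a node other than $u$ has a down link $e$, so $b_M$ exists.
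  If $b_M$ avoids $u$, the bit of $M$ changes the pattern.
  If $b_M$ meets $u$, we always select $e$.
  Then the pattern is never empty, and $|a-1|$ is the number of selected links among $p_M,b_M$, which has expectation $1$.

  Consequently, the expected cost of the proper descendants of $K$ is at most their total budget $\Gamma$.

  \step{Step 4: The states of $K$.}
  Let $Q$ be the pattern of $K$ before any of its down links is selected.
  We choose the states depending on $Q$, and denote the average cost of $K$ by $\psi$.
  Except in one case, we show that $\E[\psi]$ is at most the budget of $K$, which proves the claim.

  Write $p=p_K$ and $b=b_K$.
  The default states are $\{p\},\{b\}$ if $|Q|$ is odd, and $\emptyset,\{p,b\}$ if $|Q|$ is even.
  A single leaf then costs $0$ if it is a terminal and $1$ otherwise.
  A root consisting of one node costs $0$.
  Irregular clusters, whether root or not, are covered by Corollary~\ref{Bridgeless}.

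  Now let $K$ be a free cycle of length $\ell$ entered at $u$. Its budget is at least $\frac12(\ell-1)$.
  If $|Q|$ is odd, or if $\ell\ge5$ is odd, the default states suffice by Lemma~\ref{Cycle}(a).
  So let $|Q|$ be even.
  For a third down link $e$ we may also use the \emph{$e$-states} $\{e,p\},\{e,b\}$.
  If $b$ meets $u$, then there is such a link $e$ at some node $v\ne u$.
  In that situation both default states have the pattern $Q$, and both $e$-states have the pattern $Q\Delta\{u,v\}$.

  \step{Case 1:} $\ell\ge6$ is even.
  Let $v\ne u$ be the node met by $b$, or by $e$ if $b$ meets $u$.
  By Lemma~\ref{Cycle}(b), we achieve cost at most $\ell/2-1$ either for the pattern $Q$ or with down links at both $u$ and $v$.
  The other alternative costs at most $\ell/2$.
  If $b$ meets $v$, the default states realize both alternatives. If $b$ meets $u$, we choose the cheaper one.
  Hence $\psi\le\frac12(\ell-1)$.

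  \step{Case 2:} $K$ is a square $u,w,u',w'$.
  Every state costs at most $2$, which suffices if $K$ is bad.
  A state costs $1$ if its pattern contains exactly one of $w,w'$.
  So $\psi\le\frac32$ if $b$ meets $\{w,w'\}$.
  If $b$ does not, but another down link $e$ does, then the default states or the $e$-states give $\psi=1$.

  Assume now that the down links meet exactly $u$ and $u'$.
  If $Q$ contains exactly one of $w,w'$, then $\psi=1$.
  If $Q$ contains both, then a state with links at $u$ and $u'$ needs only the edges $wu,w'u$ or the edges $wu,w'u'$. It costs $0$, so $\psi\le1$.
  Therefore, if $w$ or $w'$ has an up link, $(*)$ gives $\E[\psi]\le\frac32$.

  Otherwise $Q\subseteq\{u,u'\}$, and $ww'\in E$ unless $K$ is bad.
  The pattern $\{u,u'\}$ then costs $1$ by the path $u,w,w',u'$.
  We can arrange that at least one state has this pattern, so $\psi\le\frac32$.

  \step{Case 3:} $K$ is a triangle $u,v,w$.
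  A state costs $2$ if its pattern is empty and $1$ otherwise.
  If $b$ meets $u$, the default states or the $e$-states give $\psi=1$.
  So let $b$ meet $v$. The default states give $\psi=1$ if $w\in Q$, and $\psi\le\frac32$ otherwise.
  If $w\notin Q$ and $w$ has a down link $e$, the $e$-states give $\psi=1$.
  If $w$ has no link at all, then $K$ is bad and its budget is $\frac32$.

  It remains to treat the exceptional case in which $w$ has up links only.
  By rule~(ii) the search left $K$ at $w$, so $\Pr[w\in Q]=\frac12$ by $(*)$.
  Hence there are outcomes with $w\in Q$ and with $w\notin Q$ in which the proper descendants have costs $c_1$ and $c_0$, respectively, with $c_0+c_1\le2\Gamma$.
  These costs are integers.
  If $c_1\le c_0$, then $c_1+1\le\Gamma+1$.
  Otherwise $c_0\le\Gamma-\frac12$, and $c_0+\frac32\le\Gamma+1$.
  This proves the claim.

  \medskip
  Each of the cost bounds used above depends only on a bounded number of affine functions of the bits over $\mathbb F_2$.
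  So the required outcomes can be found in polynomial time by the method of conditional expectations.
\end{proof}

\begin{lemma}
  \label{Bad}
  For the random $T$-join of Lemma~\ref{Sample} we have $\E[\beta]\le\sigma$.
\end{lemma}

\begin{proof}
  A bad cycle contains no terminal, so it does not span $G$.
  By $2$-connectivity, exactly two of its nodes, $u$ and $v$, have neighbors outside it. Both have degree at least $3$.

  Fix a pair $\{u,v\}$ arising in this way, and let $k\ge1$ be the number of nonterminals whose neighbors are exactly $u$ and $v$.
  Let $E_{uv}$ consist of their $2k$ edges and of $uv$, if present.
  The sets $E_{uv}$ are disjoint for different pairs.
  We have $y(E_{uv})\le k+1$, and \eqref{Cut} gives $z(E_{uv})\ge2k+z_{uv}$, where $z_{uv}:=0$ if $uv\notin E$.
  Hence $(z-y)(E_{uv})\ge k-1+z_{uv}$.

  At most one bad cycle of $F$ belongs to the pair. If $k=1$, it contains $uv$, which has probability $f_{uv}\le z_{uv}$.
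  Summing over all pairs and using \eqref{Slack} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Few}]
  We first consider a single block.
  For $T=\emptyset$, the algorithm of~\cite{SV} finds a tour of length at most $\frac75$ times the standard relaxation.
  So let $T\ne\emptyset$.

  Give the tour behind \eqref{First} the weight $\frac15$ and the tour of Lemma~\ref{Second} the weight $\frac45$.
  The terms with $\nu$ cancel. With $d:=n-1-|F|$, the shorter tour has excess at most
  \[
    \tfrac25(n-1)+\tfrac15\big(8\iota-5d+2\beta\big)+\tfrac25\omega+\tfrac65(\tau-1).
  \]
  For the distribution of Lemma~\ref{Sample} we have $\E[d]=2x^{(2)}(E)-\sigma$ and $\E[\iota]\le x^{(2)}(E)$.
  With Lemma~\ref{Bad} we obtain $\E[8\iota-5d+2\beta]\le7\sigma$.
  Since $\tau\le|T|/2$, some $F$ in the support yields a tour of length at most
  \[
    \tfrac75\LP(G,T)+\tfrac25\omega+\tfrac35(|T|-2).
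  \]
  The last two terms vanish for $|T|=2$.

  Now let $G$ be any connected graph.
  Splitting at a cut node creates terminal sets $T_1,T_2$ with $|T_1|,|T_2|\le|T|$ and $|T_1|+|T_2|\le|T|+2$.
  This settles the case $|T|\le2$.
  For $|T|\ge4$ it shows that the blocks with $|T_B|\ge4$ satisfy $\sum(|T_B|-2)\le|T|-2$, and hence $\sum|T_B|\le2|T|$.
  They also satisfy $\sum|V(B)|\le2n$.
  The function $h(t,m):=t\log_2(1+m/t)$ is concave, homogeneous and increasing.
  So the additional terms sum to at most $\frac45h(|T|,n)+\frac35|T|\le\frac75h(|T|,n)$.
\end{proof}

\section{Arbitrary Terminal Sets}
\label{SecAll}

If $T$ is large, the additional term in Theorem~\ref{Few} is too big.
We then use a decomposition of $G$ that does not depend on $F$.

Start with a core $K=\{r\}$ for some node $r$.
An \emph{ear of size $i$} is a path $v_1,\dots,v_i$ in $G-K$ together with edges from $v_1$ and $v_i$ to $K$.
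It is a cycle of length $i+1$ in $G/K$.
As long as there is an ear of size at least $4$, we add the nodes of a smallest such ear to $K$.
It can be found by enumerating its first three nodes and running a breadth-first search.

From now on, $K$ is the final core, and ``ear'' refers to the ears chosen.
We write $i_P$ for the size of an ear $P$.
We order $K$ ear by ear, and along each ear, with $r$ first.

\begin{lemma}
  \label{Rest}
  Every component $Y$ of $G-K$ is of one of the following types:
  \begin{enumerate}
  \item[(a)] it has at most three nodes and a spanning path whose ends have neighbors in $K$;
  \item[(b)] a \emph{star} with at least three leaves, each of which has a neighbor in $K$;
  \item[(c)] a \emph{book}: two nodes $u,v$ with neighbors in $K$, and at least two further nodes whose neighbors are exactly $u$ and $v$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The case $|Y|\le2$ is clear.
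  Otherwise, contract $K$ to a node $\rho$ in $G[K\cup Y]$.
  The resulting graph is $2$-connected, and a longest cycle $C$ through $\rho$ has length at most $4$.
  Every component $Z$ outside $C$ has at least two neighbors on $C$, and no two of them are consecutive.
  Hence $C=\rho,u,w,v$ has length $4$, and the neighbors of $Z$ are $\{\rho,w\}$ or $\{u,v\}$.
  If $|Z|\ge2$, there are two disjoint edges from $Z$ to these neighbors, which gives a longer cycle through $\rho$.
  So each $Z$ is a single node.

  If there is no $Z$, we have type~(a).
  Outside $C$, a $\rho$-$w$-path and a $u$-$v$-path of total length at least $3$ cannot both exist, because they would again give a longer cycle through $\rho$.
  This leaves types~(b) and~(c).
\end{proof}

\begin{lemma}
  \label{Zero}
  One can find in polynomial time a $T$-tour of excess
  \[
    \varepsilon_0\le\sigma+3|V\setminus K|+\sum_{P:\,i_P=4}12+\sum_{P:\,i_P\ge5}11 .
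  \]
\end{lemma}

\begin{proof}
  Call an ear \emph{long} if its size $i$ is at least $6$, and call its nodes $v_3,\dots,v_{i-2}$ \emph{deep}.
  Let $N$ be the set of nodes that are not deep.
  Consider an ear, and let $K'$ be the core just before it was added.
  A violation of any of the following statements would give a smaller ear of size at least $4$.
  \begin{itemize}
  \item If the ear is long, only $v_1$ and $v_i$ have neighbors in $K'$. If $i=5$, only $v_1,v_3,v_5$ can have such neighbors.
  \item No chord of the path $v_1,\dots,v_i$ meets a deep node.
  \item A node outside $K'$ and the ear that has a neighbor in $K'$ has no deep neighbor on the ear.
  \item Two deep nodes of the ear with a common neighbor outside $K'$ and the ear have distance at most $2$ on the ear.
  \end{itemize}
  Call a node a \emph{source} if it has a deep neighbor but does not lie on that neighbor's ear.
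  By these statements, sources lie in $N$, and the deep neighbors of a source lie among three consecutive nodes of one earlier ear.
  A long ear contains at most two sources, namely $v_1$ and $v_i$, and an ear of size $5$ contains at most three.

  Let $a$ be the number of sources and $q$ the number of long ears.
  The edges outside $E[N]$ are those of the paths $v_2,\dots,v_{i-1}$ of the long ears, and those from the sources to their deep neighbors.
  On the node set $V$ they form $c:=|N|-a-q$ components, each of which meets $N$.

  For each source with several deep neighbors in turn, contract the cycle formed by its two outermost edges and the part of the ear between them.
  This cycle has length at most $4$, so by Lemma~\ref{Cycle}(a) it adds at most $1$ to the excess.
  Let $G'$ be the resulting graph, without loops, and let $n'$ be its number of nodes.
  Its edges outside $E[N]$ form a forest $\Phi$ with $n'-c$ edges.

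  Take a random $T$-join $F\subseteq E$ with marginals $f$.
  In $G'$, delete cycles from $F\cap E[N]$ until a forest $F_N$ remains. This preserves all parities.
  Extend $\Phi$ to a spanning tree $A$ of $G'$ using as many edges of $F_N$ as possible.
  Contracting $\Phi$ merges the at most $|N|$ nodes spanned by $E[N]$ into $c$ classes, so $|F_N\setminus A|\le|N|-c$.

  Let $F':=(F\cap\Phi)\cup F_N$. Adding $A\Delta F'$ to $A$ gives a tour of $G'$ with the correct parities and excess
  \[
    |A\Delta F'|\le|\Phi\setminus F|+(c-1)+(|N|-c).
  \]
  We have $y(\Phi)\ge n'-1-y(E[N])\ge n'-|N|$, and \eqref{Slack} gives $f(\Phi)\ge y(\Phi)-\sigma$.
  Hence $\E|\Phi\setminus F|\le\sigma+|N|-c=\sigma+a+q$.

  For the best $F$ in the support, undoing the contractions gives excess at most $\sigma+(|N|-1)+2a+q$.
  To the last three terms, an ear of size $4$ contributes at most $4+8$, one of size $5$ at most $5+6$, and a long ear at most $4+4+1$.
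  A node outside $K$ contributes at most $1+2$.
\end{proof}

We complement this tour by two tours that are short if there are many ears or many nodes outside $K$.
They rely on the earmuff theorem of Seb\H{o} and Vygen (Sections~3 and~4 of~\cite{SV}).
It holds for the standard relaxation, and hence for ours.

\begin{lemma}[\cite{SV}]
  \label{Earmuff}
  Let $M$ be the set of components of an induced subgraph of $G-T$ with maximum degree at most~$1$.
  Suppose that each of them is the set of inner nodes of some path in $G$.
  Then one can choose, in polynomial time, such a path for all but at most $\sigma$ members of $M$ so that the union of the chosen paths is a forest.
\end{lemma}

\begin{lemma}
  \label{OneTwo}
  One can find in polynomial time two $T$-tours whose excesses $\varepsilon_1$ and $\varepsilon_2$ satisfy
  \[
    34\varepsilon_1+28\varepsilon_2\le31(n-1)+34\sigma-3|V\setminus K|-\sum_{P:\,i_P\text{ even}}28-\sum_{P:\,i_P\text{ odd}}11 .
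  \]
\end{lemma}

\begin{proof}
  An \emph{item} is a component of $G-K$ with at most two nodes, a leaf of a star, or a node other than $u,v$ of a book.
  Apply Lemma~\ref{Earmuff} to the items without terminals.
  An item is \emph{represented} if it receives a path.

  In both tours we first treat the nodes outside $K$, and then the ears in reverse order.
  Each part corrects the parities of its own nodes.
  Its \emph{cost} is the number of its edges minus the number of its nodes.
  An item with a terminal can be attached at cost $0$, and any item at cost at most $1$.
  A path of three nodes whose ends have neighbors in $K$ is called a \emph{triple}.
  By Lemma~\ref{Cycle}(a), a triple can be attached at cost at most $1$, whatever its parities are.

  We reserve some nodes as follows.
  \begin{itemize}
  \item A component with three nodes is reserved as a triple.
  \item A book has at most one represented item. We reserve a triple from $u$ to $v$, through this item if it exists.
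  \item If the path of some leaf of a star ends in the center, we call the star \emph{active} and reserve one other leaf.
  \item In every other star we reserve a triple consisting of the center and two leaves.
  \end{itemize}
  Regard the path of each represented, unreserved item as a single edge between its ends.
  These edges form a forest $U$ on $K$ and the centers of the active stars.
  Each component of $U$ meets $K$.
  A node of $K$ is \emph{entered} if its component in $U$ contains an earlier node of $K$.
  An ear is entered if it contains an entered node.
  The number of entered nodes plus the number of active stars is $|U|$.

  \step{The first tour.}
  Take all paths corresponding to $U$, at cost $|U|$.
  Attach the remaining unreserved items, at total cost at most $\sigma$, and then the reserved triples.

  The center of an active star is already connected to $K$, so its cost is $-1$.
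  The reserved leaf corrects the parity of the center at cost at most $1$.
  If the leaf is a terminal, it takes either its edge to the center or an edge to $K$.
  Otherwise it takes either both of these edges or two copies of one.

  An ear $P$ that is not entered costs at most $\lfloor(i_P-1)/2\rfloor$ by Lemma~\ref{Cycle}(a).
  In an entered ear, each node that is not entered takes the edge of the ear that precedes it.
  Then every node of the ear is connected to an earlier node.
  We correct the parities with the smaller of the two complementary joins of the ear, which has at most $\lfloor(i_P+1)/2\rfloor$ edges.

  The savings at the entered nodes and at the centers cancel the cost $|U|$.
  If $m$ is the number of components of $G-K$ with at least three nodes, we obtain
  \begin{gather}
    \label{EpsOne}
    \varepsilon_1\le\sigma+m+\sum_{P\text{ not entered}}\Big\lfloor\frac{i_P-1}2\Big\rfloor+\sum_{P\text{ entered}}\Big\lfloor\frac{i_P+1}2\Big\rfloor .
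  \end{gather}

  \step{The second tour.}
  In each active star we also reserve the center and a second leaf, so that it has a reserved triple.
  Let $U'$ arise from $U$ by deleting the edges of these second leaves and those of the items with two nodes.
  At most $k$ edges are deleted, where $k$ counts the stars and the two-node components of $G-K$.

  Attach every item of $U'$ by a doubled edge. Then attach the other unreserved items and the reserved triples.
  A component $Y$ of $G-K$ costs at most $\max\{1,|Y|-2\}$.

  To \emph{switch on} a path of $U'$ means to replace the doubled edge of each of its items by the item's path.
  This keeps the number of edges and leaves every item attached.
  It connects the two ends of the path and changes only their parities.

  Let $j$ be the number of entered ears of odd size, and mark one entered node in each of them.
  At least $j-k$ marked nodes still have an earlier node of $K$ in their component of $U'$. We unmark the others.
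  In each component of $U'$, take the marked nodes, and add the earliest node of $K$ if their number is odd.
  An even set of nodes in a tree can be paired by edge-disjoint paths.
  So we obtain at least $(j-k)/2$ edge-disjoint paths in $U'$, whose later ends are distinct marked nodes.

  Consider an ear $P$ that contains the later end of such a path.
  After contracting the earlier core, $P$ is a cycle of even length $i_P+1\ge6$, and the path joins two distinct nodes of it.
  We apply Lemma~\ref{Cycle}(b), and we switch the path on if the second alternative occurs.
  This changes no parity on a later ear, and $P$ costs at most $(i_P-3)/2$.
  We treat all other ears by Lemma~\ref{Cycle}(a). This gives
  \begin{gather}
    \label{EpsTwo}
    \varepsilon_2\le\sum_Y\max\{1,|Y|-2\}+\frac k2-\frac j2+\sum_P\Big\lfloor\frac{i_P-1}2\Big\rfloor .
  \end{gather}

  \step{The weighted sum.}
  We add $34$ times \eqref{EpsOne} and $28$ times \eqref{EpsTwo}.
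  An ear of even size $i$ contributes at most $17i+14(i-2)=31i-28$.
  An entered ear of odd size $i$ contributes $17(i+1)+14(i-1)-14=31i-11$.
  Any other ear contributes $31i-31$.

  A component $Y$ with one, two or three nodes contributes at most $28$, $42$ or $62$, respectively.
  A larger one contributes at most $34+28(|Y|-\frac32)$.
  In every case this is at most $28|Y|=31|Y|-3|Y|$.
  The lemma follows from $\sum_Pi_P+|V\setminus K|=n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{All}]
  It suffices to consider one block.
  Lemmas~\ref{Zero} and~\ref{OneTwo} give
  \[
    \varepsilon_0+34\varepsilon_1+28\varepsilon_2\le31(n-1)+35\sigma .
  \]
  Hence the shortest of the three tours has at most $\frac{94}{63}(n-1)+\frac{35}{63}\sigma\le\frac{94}{63}\LP(G,T)$ edges.
\end{proof}

\section{Strength of the Relaxation}
\label{SecStrength}

Neither kind of constraint lowers the gap without the other.

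\begin{proposition}
  If we omit Inequalities~\eqref{Parity}, or if we omit Inequalities~\eqref{Tree} and~\eqref{Node}, then the integrality gap is at least $3/2$, even for $|T|=2$.
\end{proposition}

\begin{proof}
  Let $G$ be a cycle of length $2k$ and let $T$ be a pair of opposite nodes. Then $\OPT(G,T)=3k-2$.
  The point $x^{(1)}\equiv1$, $x^{(2)}\equiv0$ satisfies all constraints except \eqref{Parity}.
  The point $x^{(1)}\equiv\frac34$, $x^{(2)}\equiv\frac14$ satisfies \eqref{Cut}--\eqref{Parity}, because $f\equiv\frac12$ and every cut has at least two edges.
  Both points have $z\equiv1$, which is feasible for the standard relaxation and has value $2k$.
\end{proof}

\paragraph{Implications for the graphic TSP.}
The bound \eqref{First} also holds for $T=\emptyset$.
For a random join with marginals $f$, \eqref{Slack} gives $\E[n-1-|F|]=2x^{(2)}(E)-\sigma\le\sigma$.
Hence
\[
  \OPT(G,T)\le\LP(G,T)+2(|E|-n+1)
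\]
for every instance.
So the gap tends to $1$ on large subdivisions of any fixed graph.
These include the graphs made of three long paths, on which the gap of the standard relaxation tends to $4/3$.
We do not know whether the gap of \eqref{Cut}--\eqref{Node} for $T=\emptyset$ is below $4/3$ on all graphs, and we do not claim that the constants $7/5$ and $94/63$ are tight.

\end{document}
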